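# Global Stability and Instability of Least Squares Learning from Prices

Claude

*Autonomous unpublished manuscript*

In Bray's model of a market for one asset, uninformed traders forecast the return by regressing it on the price. Bray proved convergence to rational expectations when a stability parameter $k$ exceeds $-1$, the shocks are i.i.d. normal, and the traders know the mean price and return. Here the traders also estimate an intercept and the coefficients of any public signals, and their estimates are unrestricted. Provided the market clears at each date, $k>-1$ is shown to imply convergence to the linear equilibrium along every shock sequence whose sample second moments converge, with signals and net demand not collinear in the limit. For i.i.d. shocks with finite fourth moments and a nondegenerate return residual the converse is also proved: if $k\le -1$ the estimated slope diverges almost surely, which confirms a conjecture of Bray. If in addition $k<-1$ and an intercept is estimated, the asset is almost surely mispriced in the limit.

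## 1. INTRODUCTION

This paper asks whether traders who begin with no knowledge of the relationship between price and return can learn it by least squares. The basic result is Proposition 5 of Bray [2], for a repeated version of the Grossman–Stiglitz [8] market. It says that the estimates converge almost surely to their rational expectations values if a parameter $k$ exceeds $-1$.

That result leaves three matters open. The traders are given the equilibrium means of price and return, so only one coefficient is learned. The shocks are independent and normal. And for $k\le-1$, Bray suggests that the estimates are unbounded, but does not prove it.

The source of difficulty is that the regressor is the current price, which has a pole as a function of the estimated slope. Near the pole, one observation can outweigh the whole past. Far from it, the price hardly varies and the regression is nearly collinear. When an intercept is estimated, an error in it moves the price level, and on one side of the pole this error feeds on itself.

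Marcet and Sargent [14, 15] allow many coefficients in a class of models which includes learning from prices. Their almost sure results use a projection facility, which returns the estimates to a suitable set around the equilibrium. Evans and Honkapohja [7] remove this device and obtain local probability bounds. They also prove global convergence, under regularity conditions which the pole violates. Heinemann [9] proves local stability in Grossman–Stiglitz markets. Global results are available when the regressors are exogenous or lagged (Bray and Savin [3], Zenner [17], Chatterji [4]). Liu [13] handles a pole of a similar kind in the self-tuning regulator, where the estimated regression is correctly specified. I know of no global result for Bray's market with unrestricted estimates and unknown means, and of no proof of her conjecture.

The two major propositions of this paper settle all three matters. Both assume, as Bray does, that the uninformed traders share one forecasting rule and that the market clears. Proposition 2 shows that $k>-1$ suffices for convergence from every prior when all the coefficients are estimated. It uses no probability, only the convergence of the sample second moments of the shocks to a nondegenerate limit.

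Proposition 4 treats $k\le-1$, for i.i.d. shocks with finite fourth moments and a nondegenerate return residual. The slope then tends to infinity in absolute value, and its growth exponent is found. The price ceases to respond to private information. If $k<-1$ and an intercept is estimated, the price settles at a wrong level with probability one.

Section 2 sets out the model and Section 3 its equilibrium. The results on learning are in Section 4, and are interpreted in Section 5. Section 6 concludes. The supporting lemmas are in the Appendix.

## 2. THE MODEL

At date $t$ the asset has supply $s_t$, price $p_t$ and return $r_t$. The return is observed after trade. Before trade everyone observes a vector $z_t\in R^d$ of public signals, one of which may be the constant 1. The case $d=0$ is allowed.

Each of $N_i\ge0$ informed traders demands $\theta_i(\hat r_t-p_t)$, where $\hat r_t$ is their exogenous expectation of the return. Each of $N_u>0$ uninformed traders demands $\theta_u(a_{t-1}'z_t+b_{t-1}p_t-p_t)$. The constants $\theta_i$ and $\theta_u$ are positive. The market clears when

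$$(\beta-b_{t-1})p_t=x_t+a_{t-1}'z_t, \tag{2.1}$$

where

$$\beta=\frac{N_i\theta_i+N_u\theta_u}{N_u\theta_u},\qquad x_t=\frac{N_i\theta_i\hat r_t-s_t}{N_u\theta_u}.$$

**ASSUMPTION 1.** *The matrix of sample second moments of $(z_i,x_i,r_i)$, $1\le i\le t$, has a finite limit as $t\to\infty$. The block of the limit belonging to $(z,x)$ is positive definite.*

This is a condition on a single sequence. It holds almost surely for any stationary ergodic process with finite variances in which the components of $(z_t,x_t)$ are linearly independent. It also admits seasonal and deterministic shocks. I write $\langle f\rangle$ for the limit of $t^{-1}\sum_1^t f_i$.

**ASSUMPTION 2.** *The coefficients $(a_t,b_t)$ minimize*

$$\sum_{i=1}^t(r_i-a'z_i-bp_i)^2+\binom{a-a_0}{b-b_0}'R_0\binom{a-a_0}{b-b_0},$$

*where $(a_0,b_0)$ and the positive definite matrix $R_0$ are given.*

The second term is a prior. Ordinary least squares without a prior is included: once the regressors have full rank, the observations so far can serve as the prior and the dates can be renumbered.

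**ASSUMPTION 3.** *For all $t\ge0$, $b_t\ne\beta$.*

This says only that (2.1) determines the price. It does not keep $b_t$ at any distance from $\beta$. Section 4 gives conditions under which it is automatic.

Bray's Proposition 5 concerns the case in which $d=0$, the shocks are i.i.d. normal, and $x_t,r_t,p_t$ are measured from their equilibrium means. Her model with unknown means is the case $z_t=1$.

## 3. FORECASTS AND EQUILIBRIUM

By Assumption 1 there are unique $\xi,\rho\in R^d$ and $k\in R$ such that

$$x_t=\xi'z_t+v_t,\qquad r_t=\rho'z_t+y_t,\qquad y_t=kv_t+u_t,$$

with $\langle zv\rangle=\langle zu\rangle=0$ and $\langle vu\rangle=0$. In Bray's setting $k$ is her stability parameter. Put

$$q_t=\beta p_t-(\xi+\rho)'z_t,\qquad c_t=1-b_t/\beta,\qquad \alpha_t=a_t-\rho+(b_t/\beta)(\xi+\rho).$$

The uninformed forecast of $y_t$ is then $\alpha_{t-1}'z_t+(1-c_{t-1})q_t$, and (2.1) becomes

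$$c_{t-1}q_t=v_t+\alpha_{t-1}'z_t. \tag{3.1}$$

Thus the forecast of $y_t$ equals $q_t-v_t$.

**DEFINITION.** A pair $(a,b)$ with $b\neq\beta$ is a *linear equilibrium* if, when it is used at every date, the forecast error has zero long run average product with $z_t$ and with $p_t$.

**PROPOSITION 1.** *Given Assumption 1, a linear equilibrium exists if and only if $k\ne-1$. It is then unique, and is given by*

$$a^*=\frac{\rho-k\xi}{1+k},\qquad b^*=\frac{\beta k}{1+k}.$$

*Proof.* With fixed coefficients, $(z_t,p_t)$ is an invertible linear function of $(z_t,v_t)$. The forecast error is $u_t+(1+k)v_t-(v_t+\alpha'z_t)/c$. It is orthogonal to $z$ and $v$ exactly when $\alpha=0$ and $(1+k)c=1$. ■

This is Bray's Proposition 3 with signals added. The equilibrium price $p_t^*$ satisfies

$$\beta p_t^*=(\xi+\rho)'z_t+(1+k)v_t, \tag{3.2}$$

and the equilibrium forecast is $r_t-u_t$. This forecast is the rational expectation whenever $u_t$ has mean zero given $z_t$, $x_t$ and the past, as it does in Bray's model. Otherwise it is the best linear forecast.

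## 4. LEAST SQUARES LEARNING

By a linear change of signals and a choice of units, the proofs may assume that $\langle zz'\rangle=I$ and $\langle v^2\rangle=1$. If the first signal is the constant 1, the change can be chosen to preserve it.

Factorizing $R_0$ represents the prior by $d+1$ fictitious observations. These are included in sums written over $i\le t$. Then $(\alpha_t,1-c_t)$ are the coefficients in the regression of $y$ on $(z,q)$.

Let $m_t$ and $n_t$ be the coefficients in the regressions of $q$ and of $y$ on $z$ alone. Let

$$\Omega_t=\sum_{i\le t}z_iz_i',\qquad S_t=\sum_{i\le t}(q_i-m_t'z_i)^2>0.$$

Thus $m_t$ measures past mispricing, and $S_t$ measures past price variation. The formulae for a partitioned regression give

$$(1-c_t)S_t=\sum_{i\le t}(q_i-m_t'z_i)y_i,\qquad \alpha_t=n_t-(1-c_t)m_t. \tag{4.1}$$

Put $\lambda_t=(1+z_t'\Omega_{t-1}^{-1}z_t)^{-1}$ and

$$(Z_t,V_t,Y_t,\delta_t)=\lambda_t^{1/2}\,(z_t,\ v_t+n_{t-1}'z_t,\ y_t-n_{t-1}'z_t,\ q_t-m_{t-1}'z_t).$$

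Equations (3.1) and (4.1), and the usual updating formulae for coefficients and residual cross products, give

$$c_{t-1}\delta_t=\varepsilon_t\equiv V_t-m_{t-1}'Z_t, \tag{4.2}$$

$$m_t=m_{t-1}+\Omega_{t-1}^{-1}Z_t\delta_t, \tag{4.3}$$

$$S_t=S_{t-1}+\delta_t^2,\qquad c_tS_t=c_{t-1}S_{t-1}+\delta_t^2-\delta_tY_t. \tag{4.4}$$

Suppose that $b_0\neq\beta$. By (4.4), either $c_tS_t=c_{t-1}S_{t-1}$, or $c_tS_t$ is a nonconstant affine function of $r_t$. Assumption 3 therefore holds almost surely if $r_t$ has no atoms given $z_t$, $x_t$ and the past. It also holds if $u_t=0$ and $x_t$ has no atoms given $z_t$ and the past, since $c_tS_t$ is then a nonzero polynomial in $x_t$. These two cases cover normal shocks.

The first major proposition is:

**PROPOSITION 2.** *Let Assumptions 1–3 hold.*

(i) *If $k>-1$, then $(a_t,b_t)\to(a^*,b^*)$.*

(ii) *Whatever the value of $k$, if $b_t$ is bounded, then $k\neq-1$ and $(a_t,b_t)\to(a^*,b^*)$.*

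*Proof.* Let $\mathcal I=[\liminf c_t,\limsup c_t]$. The following properties are proved in the Appendix as Lemmas 1–3.

**PROPERTY 1.** *If $k>-1$, or if $c_t$ is bounded, then $\liminf S_t/t>0$.*

**PROPERTY 2.** *If $\liminf S_t/t>0$, then $c_t$ is bounded, and a number $\ell$ lies outside $\mathcal I$ in each of these cases:*

(a) *$\ell<1$ and $(1+k)\ell<1$;*

(b) *$\ell<1$ and $|m_t|\to\infty$;*

(c) *$(1+k)\ell\ne1$ and $m_t\to0$.*

**PROPERTY 3.** *If $\liminf S_t/t>0$, then either $m_t\to0$, or else $|m_t|\to\infty$ and $c_t$ is eventually negative.*

Under the hypothesis of (i) or (ii), Property 1 makes the other two applicable. In the second alternative of Property 3, $\mathcal I$ would contain a number less than 1, contrary to Property 2(b). Hence $m_t\to0$.

By Property 2(c), every point $\ell$ of the nonempty interval $\mathcal I$ satisfies $(1+k)\ell=1$. So $k\ne-1$ and $c_t\to1/(1+k)$. Assumption 1 gives $n_t\to0$, and so $\alpha_t\to0$ by (4.1). ■

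The remaining results require some randomness. If $u_t=0$ and the traders start at equilibrium, they stay there even when $k<-1$.

**ASSUMPTION 4.** *The vectors $(z_t,x_t,r_t)$ are i.i.d. with finite fourth moments, and $E(u_t^2v_t^2)>0$.*

Assumptions 1 and 3 are now understood to hold almost surely. For normal shocks the last condition says that $\operatorname{var}u_t>0$.

**PROPOSITION 3.** *Given Assumptions 1–4, let*

$$L_t=\beta^2\sum_{i=1}^t(p_i-p_i^*)^2,\qquad \tau=E\big[u_t^2\{z_t'(Ez_tz_t')^{-1}z_t+v_t^2/Ev_t^2\}\big].$$

(i) *If $k>-\frac12$, then $L_t/\log t\to(1+k)^2\tau/(1+2k)$ almost surely.*

(ii) *If $-1<k\le-\frac12$, then $\log L_t/\log t\to-1-2k$ almost surely.*

(iii) *If $k<-1$, then convergence of $(a_t,b_t)$ to $(a^*,b^*)$ has probability zero.*

*Proof.* Lemma 5 shows that, on the event of convergence, the limit in (i) holds if $k>-\frac12$, and the limit in (ii) holds if $k\le-\frac12$. With Proposition 2 this proves (i) and (ii). Convergence also implies $L_t=o(t)$, which is incompatible with $-1-2k>1$. This proves (iii). ■

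Proposition 3 is of a familiar kind. See Christopeit and Massmann [6] for rates in a model with exogenous regressors, and Pemantle [16] and Brandière and Duflo [1] for the avoidance of unstable points. Such local results do not say where the estimates go instead. The second major proposition does.

**PROPOSITION 4.** *Let Assumptions 1–4 hold, and let $k\le-1$. Then there is a random vector $\mu\in R^d$ such that the following hold almost surely, with $M=\mu'(Ez_tz_t')\mu/Ev_t^2$.*

(i) *$|b_t|\to\infty$, and $b_t$ changes sign only finitely often.*

(ii) *$\beta p_t=(\xi+\rho+\mu)'z_t+o(|z_t|+|v_t|)$, and $M\le-(1+k)$.*

(iii) *The growth exponent of the slope is*

$$\lim_{t\to\infty}\frac{\log|b_t|}{\log t}=\frac{1+M+k}{1+M+2k}.$$

(iv) *If $k<-1$ and one of the signals is the constant 1, then $\mu\ne0$.*

*Proof.* Lemma 6 shows that $c_t$ eventually has a fixed sign, and Lemma 7 that $m_t$ has a limit $\mu$. Lemma 8 shows that $|c_t|\to\infty$, and gives the bound on $M$ and the exponent. By (4.2),

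$$q_t=m_{t-1}'z_t+\{v_t+(n_{t-1}-m_{t-1})'z_t\}/c_{t-1},$$

which gives the price formula. Part (iv) is Lemma 9. ■

When the means are known, $d=0$ and so $M=0$. For $k<-1$ the slope then satisfies $|b_t|=t^{(1+k)/(1+2k)+o(1)}$. At $k=-1$ it diverges more slowly than any power of $t$. This proves Bray's conjecture whenever $\operatorname{var}u_t>0$.

## 5. THE ROLE OF THE STABILITY PARAMETER

Under Assumptions 1–4, the estimates converge with probability one if $k>-1$, and with probability zero otherwise. Both cases occur in Bray's market. Suppose that $z_t=1$, that $\hat r_t$ is a conditional expectation with positive variance, and that supply is $s_t=j\hat r_t$ with $j\neq N_i\theta_i$. Then $k=N_u\theta_u/(N_i\theta_i-j)$, so $k\le-1$ exactly when

$$N_i\theta_i<j\le N_i\theta_i+N_u\theta_u.$$

Ignorance of the means does not move the boundary of stability, but it changes what happens beyond it. Persistent mispricing adds to the regressor a component which is unrelated to the return. This attenuates the feedback from $k$ to $k/(1+M)$. The bound in Proposition 4(ii) says that the attenuated parameter is still at most $-1$. The exponent in (iii) is the exponent for known means, evaluated at that parameter.

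If $z_t=1$ and $k<-1$, the average price converges to its equilibrium value plus $\mu/\beta$. The forecast error is $y_t+v_t-q_t$, so its average tends to $-\mu\ne0$. The forecasts are thus permanently biased, although the regression has an intercept. Kaji, Kandori and Yamamoto [10] also find that learning can extinguish the variation in a regressor. In their correctly specified model the estimates have finite limits, whereas here it is the divergence of the slope which freezes the price.

Because Proposition 2 concerns individual sequences, the signals may be prices from other markets in which traders are still learning. Suppose that finitely many markets of the form (2.1) open in a fixed order at each date. The signals in market $j$ are $z_t$ and the prices $p_t^1,\dots,p_t^{j-1}$.

**COROLLARY.** *Let Assumptions 2 and 3 hold in each market, and let Assumption 1 hold with $x$ and $r$ replaced by the vectors $(x^j)$ and $(r^j)$. Let $k_j$ be the coefficient of $x^j$ in the long run regression of $r^j$ on $(z,x^1,\dots,x^j)$. If every $k_j>-1$, the estimates converge to their linear equilibrium values in every market.*

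*Proof.* Suppose this is so in the markets before $j$. The signals in market $j$ are then a linear function of $(z_t,x_t^1,\dots,x_t^{j-1})$, whose matrix converges to a nonsingular triangular matrix. So Assumption 1 holds in market $j$, with parameter $k_j$, and Proposition 2 applies. ■

## 6. CONCLUSIONS

Convergence in Bray's market does not depend on normality, on independence, or on traders knowing part of the equilibrium in advance. With $k>-1$ and a market which clears, it requires only that the second moments of the shocks settle down to a nondegenerate limit. Under Assumption 4 the condition on $k$ is also necessary, and when it fails the price stops transmitting information.

Two questions are not answered here. The proofs use the fact that one price is determined at a time, and do not cover several prices determined simultaneously. Also, for $k<-1$ and $d\geq1$, I have not shown that the inequality $M\le-(1+k)$ is almost surely strict. Divergence with exponent zero is therefore not excluded in that case.

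## APPENDIX

Lemmas 1–3 use only Assumptions 1–3. They average the shocks over blocks of dates, in the manner of Kushner and Clark [11], but without assuming that the estimates are bounded. Lemmas 5–9 also use Assumption 4.

The letter $C$ denotes positive constants, which may change from line to line and may depend on the shock sequence. Put

$$\chi_t=1+|z_t|+|v_t|+|y_t|,\qquad h_t=\delta_t^2/S_t,\qquad J_t=c_t^2S_t,\qquad P_t=1/c_{t-1}.$$

Assumption 1 implies that $\chi_t^2/t\to0$, $\Omega_t/t\to I$, $n_t\to0$ and $\lambda_t\to1$. So $(Z,V,Y)$ has the same limiting second moments as $(z,v,y)$. For any quadratic form $Q$,

$$\sum_{T<i\le t}Q(Z_i,V_i,Y_i)=\langle Q\rangle(t-T)+o(t)\|Q\|,\qquad \sum_{T<i\le t}\chi_i^2\le C(t-T)+o(t), \tag{A.1}$$

uniformly in $T<t$ and in $Q$. For fixed $m$,

$$\langle(V-m'Z)^2\rangle=1+|m|^2,\qquad \langle(V-m'Z)Y\rangle=k.$$

The Cauchy–Schwarz inequality, applied to (4.1) and (4.3), gives

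$$(1-c_t)^2S_t\le Ct, \tag{A.2}$$

$$|m_t-m_T|^2\le CT^{-2}(S_t-S_T)\sum_{T<i\le t}\chi_i^2. \tag{A.3}$$

From (4.2) and (4.4),

$$c_t-c_{t-1}=h_t(1-c_{t-1})-\delta_tY_t/S_t=\delta_t(\delta_t-\varepsilon_t-Y_t)/S_t, \tag{A.4}$$

$$S_t/S_{t-1}=1+\varepsilon_t^2/J_{t-1}=1/(1-h_t), \tag{A.5}$$

$$J_t-J_{t-1}=2\varepsilon_t\delta_t-2\varepsilon_tY_t-\varepsilon_t^2+h_t(\delta_t-\varepsilon_t-Y_t)^2. \tag{A.6}$$

**LEMMA 1.** *Property 1 holds.*

The idea is that, when prices vary little, (A.6) limits the growth of $J_t$. Then (A.5) makes $S_t$ grow faster than $t$.

*Proof.* It suffices to find an integer $\Lambda\ge2$ and $\eta>0$ such that, for all large $T$,

$$S_T\le\eta T\quad\text{implies}\quad S_{\Lambda T}\ge2\Lambda S_T.$$

For then $S_{\Lambda T}/(\Lambda T)\ge\min(2S_T/T,\eta/\Lambda)$ for all large $T$, and the result follows because $S_t$ is nondecreasing.

Fix $\Lambda$ and suppose that there is no such $\eta$. Then along some sequence $T\to\infty$ we have $S_T/T\to0$ and $S_{\Lambda T}<2\Lambda S_T$. Put $\omega=1+|m_T|^2$, which need not be bounded. The estimates which follow are uniform in $T<t\le\Lambda T$, and sums run over $T<i\le t$.

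We have $\sum\delta_i^2=o(T)$ and $\sum h_i\le\log2\Lambda$. By (A.3), $m_t-m_T\to0$. Hence by (A.1),

$$\sum\varepsilon_i^2=\omega(t-T)+o(\omega T),\qquad \sum\varepsilon_iY_i=k(t-T)+o(\omega T),\qquad \varepsilon_t^2=o(\omega T). \tag{A.7}$$

If $c_t$ is bounded, then $J_{t-1}=o(T)$. Now (A.5) and (A.7) give $S_{\Lambda T}/S_T\to\infty$, a contradiction.

Suppose instead that $k>-1$. Put $A=\max(\frac12,-1-2k)<1$, and note that $-(2k+\omega)\le A\omega$. By (A.2), $J_T\le C_0T$ for large $T$ in the sequence, with $C_0$ independent of $\Lambda$. The first and last terms of (A.6) have sums which are $o(\omega T)$. Therefore

$$J_t=J_T-(2k+\omega)(t-T)+o(\omega T),$$

and for large $T$,

$$J_{t-1}\le\omega\{(C_0+1)T+A(t-T)\}.$$

Insert this bound in (A.5), take logarithms, and sum by parts using (A.7). This gives

$$\log2\Lambda\ge\int_0^{\Lambda-1}\frac{dx}{C_0+1+Ax}=\frac1A\log\Big(1+\frac{A(\Lambda-1)}{C_0+1}\Big).$$

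As $A<1$, this is false for large $\Lambda$. ■

**LEMMA 2.** *Property 2 holds.*

*Proof.* By (A.2), $c_t$ is bounded. Also $|\delta_tY_t|/S_t\le|Y_t|S_t^{-1/2}\to0$, so (A.4) gives

$$c_t\ge\min(c_{t-1},1)-o(1). \tag{A.8}$$

Consider cases (a) and (b). I shall find an open interval $U$ containing $\ell$, with $\sup U<1$, such that for each $\ell'\in U$

$$(c_{T_1}-\ell')S_{T_1}-(c_{T_0}-\ell')S_{T_0}=\sum_{T_0<t\le T_1}\{(1-\ell')\delta_t^2-\delta_tY_t\}\ge-o(T_1), \tag{A.9}$$

uniformly over pairs $T_0<T_1$ with $c_{T_0},\dots,c_{T_1-1}\in U$. The equality follows from (4.4).

This implies that $\ell\notin\mathcal I$. For if $c_t\to\ell$, take $\ell'>\ell$ and fix a large $T_0$. The left side of (A.9) is then eventually below a negative multiple of $T_1$, a contradiction.

If instead $\mathcal I$ is a nondegenerate interval containing $\ell$, choose $\ell_1<\ell'<\ell_2$ in $U$ and in the interior of $\mathcal I$. Then $c_t$ passes from above $\ell_2$ to below $\ell_1$ infinitely often. By (A.8) there are arbitrarily late pairs with $c_{T_0}>\ell'$, $c_{T_1}\le\ell_1$, and $c_t\in(\ell_1,\ell_2)$ for $T_0\le t<T_1$. These contradict (A.9) in the same way.

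To prove (A.9), I first bound its summand below by a quadratic form $Q(\varepsilon_t,Y_t)$. Given $\eta>0$, if $\ell\neq0$ and $U$ is small enough, (4.2) allows the choice

$$Q(\varepsilon,Y)=\{(1-\ell)\varepsilon^2-\ell\varepsilon Y\}/\ell^2-\eta(\varepsilon^2+Y^2).$$

If $\ell=0$ and $|\ell'|\le\frac14$, the summand is at least $\frac12\delta_t^2-Y_t^2$. For small $U$ we may then take $Q=\varepsilon^2/\eta-Y^2$.

The expression $(1-\ell)(1+|m|^2)-k\ell$ exceeds a positive multiple of $1+|m|^2$, for all $m$ in case (a), and for all large $|m|$ in case (b). So $\eta$ and $U$ can be fixed in such a way that $Q\ge-CY^2$ and, for some $\kappa>0$ and all large $T$,

$$\langle Q(V-m'Z,Y)\rangle\ge\kappa(1+|m|^2)\quad\text{at } m=m_T.$$

Take a small $\theta>0$. Divide $(T_0,T_1]$ into successive blocks $(T,T^+]$, where $T^+=\lceil(1+\theta)T\rceil$, and a final incomplete block. As $\sup U<1$, (A.2) gives $S_{t-1}\le Ct$ throughout. So by (A.3), $|m_{t-1}-m_T|\le C\sqrt\theta$ within a block, if $T$ is large. Replacing $m_{t-1}$ by $m_T$ and using (A.1), the sum of $Q$ over a complete block is at least

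$$(1+|m_T|^2)(T^+-T)\{\kappa-C\sqrt\theta-o(1)\}.$$

Here $C$ does not depend on $\theta$, so this is positive for small $\theta$ and large $T$. As $Q\ge-CY^2$, the early blocks and the incomplete block contribute at least $-C\theta T_1-o(T_1)$. Since $\theta$ is arbitrary, (A.9) follows.

Now consider case (c). Case (a) shows that $0\notin\mathcal I$, so $P_t$ is bounded and we may suppose $\ell\ne0$. As $m_t\to0$, we have $\delta_t=O(\chi_t)$, and so $c_t-c_{t-1}\to0$. Moreover $(\varepsilon,Y)$ has the limiting moments of $(V,Y)$. Hence $(1-\ell)\varepsilon^2-\ell\varepsilon Y$ has average $1-(1+k)\ell$.

If this number is positive, (A.9) holds for small $U$. If it is negative, the sum in (A.9) is at most $o(T_1)$. In the first case the argument following (A.9) applies, with $c_t-c_{t-1}\to0$ in place of (A.8). In the second it applies with all directions reversed. ■

**LEMMA 3.** *Property 3 holds.*

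*Proof.* By Lemma 2, $\mathcal I$ is bounded and does not contain 0. So $P_t$ eventually has a fixed sign, and $\kappa\le|P_t|\le C$ for some $\kappa>0$.

Consider a block $(T,T^+]$ as above, and put $\omega=1+|m_T|^2$. In what follows constants are independent of $\theta$, and $T$ is large given $\theta$. On the block $\sum\chi_t^2\le C\theta T$, and

$$|m_t-m_{t-1}|\le C\chi_t^2(1+|m_{t-1}|)/T.$$

Gronwall's inequality gives

$$|m_t-m_T|\le C\theta\sqrt\omega. \tag{A.10}$$

By (A.4), $|c_t-c_{t-1}|\le C\omega\chi_t^2/T$. Therefore

$$|P_t-P_{T+1}|\le C\min(1,\theta\omega)\le C\sqrt{\theta\omega}.$$

As $\langle ZV\rangle=0$, it follows that $|\sum P_tZ_tV_t|\le C\theta^{3/2}\sqrt\omega\,T$. Also $T\Omega_{t-1}^{-1}=I+O(\theta)$. Summing (4.3) over the block now gives

$$|m_{T^+}|^2-|m_T|^2=-\frac2T\sum P_t(m_T'Z_t)^2+O(\theta^{3/2}\omega).$$

By (A.1), $\sum(m_T'Z_t)^2\ge\frac12\theta T|m_T|^2$. So there is a constant $C_1$ with the following property. If $\theta$ is small and $|m_T|^2\ge C_1\sqrt\theta$, then $|m|^2$ changes over the block by at least $\frac12\kappa\theta|m_T|^2$. It falls if $P_t>0$ and rises if $P_t<0$.

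If $P_t$ is eventually positive, this and (A.10) give $\limsup|m_t|^2\le C\sqrt\theta$ for every small $\theta$, so $m_t\to0$.

If $P_t$ is eventually negative and $m_t\not\to0$, choose $\theta$ so small that $|m_T|^2\ge C_1\sqrt\theta$ for arbitrarily large $T$. From such a date $|m|^2$ grows geometrically along successive blocks. By (A.10), $|m_t|\to\infty$. ■

The next lemma is elementary, and is used twice.

**LEMMA 4.** *Let $G_t\ge0$ satisfy*

$$t(G_{t+1}-G_t)=(A+o(1))G_t+(B+o(1))\log t, \tag{A.11}$$

*where $B>0$. If $A<0$, then $G_t/\log t\to B/|A|$. If $A\ge0$, then $G_t\to\infty$ and $\log G_t/\log t\to A$.*

*Proof.* The ratio $f_t=G_t/\log t$ satisfies $t(f_{t+1}-f_t)=(A+o(1))f_t+B+o(1)$. For $A'<0$, every solution of $t(f_{t+1}-f_t)=A'f_t+B'$ tends to $B'/|A'|$. Comparison with such solutions gives the first assertion.

If $A\ge0$, the same comparison with $A'$ close to zero gives $f_t\to\infty$. Hence $G_{t+1}/G_t=1+(A+o(1))/t$, which gives the second. ■

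From now on Assumption 4 holds, and all statements are almost sure. Write $E_t$ for expectation given the shocks before $t$. I use the martingale convergence theorem in the following local form (Chow [5]). A sum of martingale differences converges on the event that the sum of their conditional variances is finite. On the complementary event it is of smaller order than that sum.

The symbol $e_t$ denotes any sequence for which $\sum e_t$ converges. By the law of the iterated logarithm,

$$\Omega_t/t-I=O(t^{-1/3}),\qquad n_t=O(t^{-1/3}). \tag{A.12}$$

By the strong law and summation by parts, $\sum_1^tf_i/i=(Ef+o(1))\log t$ for any integrable i.i.d. sequence $f_i$.

**LEMMA 5.** *Let $k\ne-1$. On the event that $(a_t,b_t)\to(a^*,b^*)$, the limit in Proposition 3(i) holds if $k>-\frac12$, and the limit in Proposition 3(ii) holds if $k\le-\frac12$.*

*Proof.* The argument uses the quadratic form of Lai and Wei [12]. Let $w_t=(z_t,q_t)$ and $R_t=\sum_{i\le t}w_iw_i'$ for $t\geq 1$. Let $\pi_t=(\alpha_t,(1+k)^{-1}-c_t)$ be the estimation error, and put $\psi_t=\pi_{t-1}'w_t$.

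By (3.1) and (3.2), $\beta(p_t-p_t^*)=(1+k)\psi_t$, and the forecast error is $u_t-(1+k)\psi_t$. Thus $\pi_t=\pi_{t-1}+R_t^{-1}w_t\{u_t-(1+k)\psi_t\}$. It follows that $H_t=\pi_t'R_t\pi_t$ satisfies

$$H_t-H_{t-1}=-(1+2k)\psi_t^2+2u_t\psi_t+w_t'R_t^{-1}w_t\{u_t-(1+k)\psi_t\}^2. \tag{A.13}$$

By (3.1), $w_t=K_{t-1}(z_t,v_t)$ for a matrix $K_{t-1}$ known at $t-1$. On the event of convergence, $K_t\to K=\operatorname{diag}(I,1+k)$ and $R_t/t\to KK'$. Put $\varphi_t=K_t'\pi_t$, which tends to zero, and $G_t=\sum_1^t|\varphi_{i-1}|^2$. Then

$$\psi_t=\varphi_{t-1}'(z_t,v_t),\qquad H_t=(1+o(1))\,t(G_{t+1}-G_t).$$

Both $\psi_t^2-|\varphi_{t-1}|^2$ and $u_t\psi_t$ are martingale differences, with conditional variances $O(|\varphi_{t-1}|^2)$. Their sums are therefore $o(G_t)+O(1)$.

The last term in (A.13) is $\{u_t^2(|z_t|^2+v_t^2)+o(\chi_t^4)\}/t$, and its sum is $(\tau+o(1))\log t$. So (A.11) holds with $A=-1-2k$ and $B=\tau>0$. Since $L_t=((1+k)^2+o(1))G_t+O(1)$, Lemma 4 completes the proof. ■

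When $k\le-1$, $S_t/t$ need not be bounded away from zero, and Lemma 2 cannot be used. The next lemma takes its place. Put

$$\varepsilon_t^0=v_t+(n_{t-1}-m_{t-1})'z_t,\qquad Y_t^0=y_t-n_{t-1}'z_t,$$

so that $(\varepsilon_t,Y_t)=\lambda_t^{1/2}(\varepsilon_t^0,Y_t^0)$. Put also

$$\omega_t=E_t(\varepsilon_t^0)^2=1+|m_{t-1}-n_{t-1}|^2,\qquad \nu_t=\min(1,\omega_t/J_{t-1}).$$

**LEMMA 6.** *We have $\sum\nu_t/S_{t-1}<\infty$, $S_t\to\infty$ and $\sum h_t=\infty$. Moreover*

$$c_t-c_{t-1}=h_t(1-c_{t-1}-\zeta_t)+e_t,\qquad |\zeta_t|\le C\big(|c_{t-1}|\omega_t^{-1/2}+S_{t-1}^{-1/2}\big). \tag{A.14}$$

*Eventually $c_t$ has a fixed sign and is bounded away from zero.*

*Proof.* Let $\mathcal B_t$ be the event $\{\varepsilon_t^2\ge\omega_t/4\}$, and let $\varpi_t$ be its conditional probability. We have $E_t(\varepsilon_t^0)^4\le C\omega_t^2$, and the conditional probability that $\lambda_t<\frac12$ tends to zero. The Paley–Zygmund inequality therefore gives $\liminf\varpi_t>0$. By (A.5), $h_t\ge\nu_t/5$ on $\mathcal B_t$.

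Now

$$\sum h_t/S_{t-1}=\sum(1/S_{t-1}-1/S_t)\le1/S_0.$$

Taking expectations shows that $\sum\varpi_t\nu_t/S_{t-1}$ is finite, and hence so is $\sum\nu_t/S_{t-1}$. If $S_t$ were bounded, (A.2) would give $J_t=O(t)$ and $\nu_t\ge1/(Ct)$, a contradiction. So $S_t\to\infty$, and $\sum h_t=\infty$ by (A.5).

Since $h_t\le\min(1,\varepsilon_t^2/J_{t-1})$,

$$E_t(\delta_tY_t/S_t)^2\le E_t(h_tY_t^2)/S_{t-1}\le C\nu_t/S_{t-1}.$$

This is summable. In particular $\delta_tY_t/S_t\to0$, so (A.8) holds.

Put $\Gamma_t=E_t(\delta_tY_t/S_t)$. Omitting the finitely many dates at which $\varpi_t=0$, the variables

$$\delta_tY_t/S_t-\Gamma_t1_{\mathcal B_t}/\varpi_t$$

are martingale differences with summable conditional variances. Define $\zeta_t$ by $h_t\zeta_t=\Gamma_t/\varpi_t$ on $\mathcal B_t$, and $\zeta_t=0$ otherwise. Then $|\zeta_t|\le C(\nu_tS_{t-1})^{-1/2}$, and $\nu_tS_{t-1}=\min(S_{t-1},\omega_t/c_{t-1}^2)$. With (A.4) this proves (A.14).

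By (A.14) there is $\eta\in(0,1)$ such that, for large $t$,

$$c_t-c_{t-1}\ge h_t/2+e_t\quad\text{whenever }|c_{t-1}|\le\eta.$$

As $\sum h_t=\infty$, $c_t$ cannot tend to zero. By this inequality and (A.8), $c_t$ cannot cross any subinterval of $(-\eta,\eta)$ downwards infinitely often. Hence $0\notin\mathcal I$. ■

**LEMMA 7.** *The vector $m_t$ has a finite limit $\mu$.*

*Proof.* By Lemma 6, $P_t$ is bounded and eventually has a fixed sign. Since $\lambda_t\Omega_{t-1}^{-1}z_t=\Omega_t^{-1}z_t$, (4.3) and (A.12) give

$$m_t-m_{t-1}=\frac{P_t}{t}z_t(v_t-m_{t-1}'z_t)+O\big(|P_t|\,t^{-4/3}\chi_t^2(1+|m_{t-1}|)\big). \tag{A.15}$$

The first term has conditional mean $-P_tm_{t-1}/t$. Expand $F_t=\log(1+|m_t|^2)$ to first order. The remainder is $O(\chi_t^4/t^2)$, and the martingale part has conditional variance $O(t^{-2})$. Thus

$$F_t-F_{t-1}=-\frac{2P_t}{t}\,\frac{|m_{t-1}|^2}{1+|m_{t-1}|^2}+e_t. \tag{A.16}$$

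So $F_t$ has a limit, which can be infinite only if $c_t$ is eventually negative. But then $\omega_t\to\infty$, and (A.14) gives $c_t-c_{t-1}\ge h_t/2+e_t$ for all large $t$. This forces $c_t\to+\infty$, a contradiction.

If the limit of $F_t$ is zero, then $m_t\to0$. If it is positive, (A.16) shows that $\sum|P_t|/t<\infty$, and then $m_t$ converges by (A.15). ■

**LEMMA 8.** *Let $k\le-1$ and $\omega=1+|\mu|^2$. Then $|c_t|\to\infty$ and $\omega+k\le0$. Moreover*

$$J_t/t\to-(\omega+2k),\qquad \log|c_t|/\log t\to(\omega+k)/(\omega+2k).$$

*Proof.* Put $g_t=1/J_{t-1}=P_t^2/S_{t-1}$. As $P_t$ and $\omega_t$ are bounded, $g_t^2\le C\nu_t/S_{t-1}$ for large $t$. So $\sum g_t^2<\infty$. It follows, on taking conditional expectations, that $\sum g_t^2\chi_t^4$ and $\sum g_t\chi_t^4/t$ are finite. By (4.4),

$$\frac{S_t}{S_{t-1}}=1+g_t\varepsilon_t^2,\qquad \frac{c_tS_t}{c_{t-1}S_{t-1}}=1+g_t(P_t\varepsilon_t^2-\varepsilon_tY_t). \tag{A.17}$$

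Take logarithms, expand to first order, and replace $(\varepsilon_t,Y_t)$ by $(\varepsilon_t^0,Y_t^0)$. As $1-\lambda_t=O(\chi_t^2/t)$, the errors are summable. The martingale parts have conditional variances $O(g_t^2)$. Since $\omega_t\to\omega$ and $E_t\varepsilon_t^0Y_t^0\to k$,

$$\log(S_t/S_{t-1})=g_t(\omega+o(1))+e_t, \tag{A.18}$$

$$\log|c_t/c_{t-1}|=g_t(\omega/c_{t-1}-\omega-k+o(1))+e_t. \tag{A.19}$$

The increments in (A.19) tend to zero, and $\omega/c-\omega-k$ vanishes for at most one $c$. A compact interval of values of $\log|c_t|$ on which it does not vanish can be crossed against its sign only finitely often. So $|c_t|$ has a limit in $(0,\infty]$.

A finite limit is excluded by Propositions 2(ii) and 3(iii). Hence $|c_t|\to\infty$, which by (A.19) requires $\omega+k\le0$.

Put $\kappa=-(\omega+2k)\ge\omega>0$. By (A.18) and (A.19),

$$\log(J_t/J_{t-1})=g_t(\kappa+o(1))+e_t.$$

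With these $e_t$, let $\hat J_t=J_t\exp(\sum_{i>t}e_i)$. Then $\hat J_t/J_t\to1$, and

$$\hat J_t-\hat J_{t-1}=\hat J_{t-1}g_t(\kappa+o(1))\to\kappa.$$

So $J_t/t\to\kappa$ and $tg_t\to1/\kappa$. Summing (A.19) gives the exponent. ■

**LEMMA 9.** *If $k<-1$ and the first signal is the constant 1, then $\mu\ne0$.*

The reason is that if $m_t$ tended to zero, it would do so quickly enough to make $c_tm_t$ tend to zero. But zero is an unstable point for $c_tm_t$.

*Proof.* Put $\gamma=(1+k)/(1+2k)>0$, and work on the event $\{\mu=0\}$. By Lemma 8, $|c_t|=t^{\gamma+o(1)}$ and $tg_t\to-1/(1+2k)$.

The martingale series $\sum t^{\gamma+1/4}P_tz_tv_t/t$ converges. Summation by parts then gives $\sum_{i>t}P_iz_iv_i/i=O(t^{-\gamma-1/4})$. Also $\sum|P_t|\chi_t^2/t<\infty$. Summing (A.15) to infinity therefore gives

$$\sup_{i\ge t}|m_i|\le O(t^{-\gamma-1/4})+o(1)\sup_{i\ge t}|m_i|.$$

So $m_t=O(t^{-\gamma-1/4})$, and $c_tm_t\to0$.

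Let $X_t$ be the first component of $c_tm_t$, and let $\bar y_t=t^{-1}\sum_1^ty_i$. Put

$$W_t=X_t+\bar y_t/(1+\gamma),\qquad D_t=t(W_t-W_{t-1}).$$

Then $W_t\to0$. By (4.3) and (A.17), $D_t=D_t^0+O(\chi_t^4/t)$, where

$$D_t^0=[t\Omega_{t-1}^{-1}z_t]_1\,\varepsilon_t^0+X_{t-1}\,tg_t\,\varepsilon_t^0(P_t\varepsilon_t^0-\varepsilon_t^0-Y_t^0)+\frac{y_t-\bar y_{t-1}}{1+\gamma}$$

and $[\,\cdot\,]_1$ denotes the first component. The conditional variance of $D_t^0$ is bounded, and

$$D_t=v_t+y_t/(1+\gamma)+o(\chi_t^2). \tag{A.20}$$

By (A.12), $[n_t]_1=\bar y_t+O(t^{-2/3})$. So the first term of $D_t^0$ has conditional mean

$$[t\Omega_{t-1}^{-1}(n_{t-1}-m_{t-1})]_1=\bar y_{t-1}+o(|X_{t-1}|)+O(t^{-7/12}).$$

The second term has conditional mean $(\gamma+o(1))X_{t-1}$. Hence

$$E_tD_t^0=\gamma W_{t-1}+o(|W_{t-1}|+|\bar y_{t-1}|)+O(t^{-7/12}). \tag{A.21}$$

Now sum the two identities

$$t\bar y_t^2-(t-1)\bar y_{t-1}^2=-\bar y_{t-1}^2+2\bar y_{t-1}y_t+(y_t-\bar y_{t-1})^2/t,$$

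$$tW_t^2-(t-1)W_{t-1}^2=W_{t-1}^2+2W_{t-1}D_t+D_t^2/t.$$

The first, with the martingale theorem and $t\bar y_t^2\ge0$, gives $\sum_1^t\bar y_i^2=O(\log t)$.

In the second, put $G_t=\sum_1^tW_{i-1}^2$. The martingale $\sum W_{i-1}(D_i^0-E_iD_i^0)$ is $o(G_t)+O(1)$, and $\sum|W_{i-1}|\chi_i^4/i=o(\log t)$. By (A.21) and the Cauchy–Schwarz inequality,

$$\sum W_{i-1}E_iD_i^0=\gamma G_t+o(G_t+\log t).$$

By (A.20), $\sum D_i^2/i=(B+o(1))\log t$, where

$$B=E\{v_t+y_t/(1+\gamma)\}^2\ge Eu_t^2/(1+\gamma)^2>0.$$

Thus (A.11) holds with $A=1+2\gamma>1$, and Lemma 4 gives $G_t/t\to\infty$. This contradicts $W_t\to0$. The event $\{\mu=0\}$ therefore has probability zero. ■

## REFERENCES

1. O. BRANDIÈRE AND M. DUFLO, Les algorithmes stochastiques contournent-ils les pièges?, *Ann. Inst. H. Poincaré Probab. Statist.* **32** (1996), 395–427.
2. M. M. BRAY, Learning, estimation, and the stability of rational expectations, *J. Econ. Theory* **26** (1982), 318–339.
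3. M. M. BRAY AND N. E. SAVIN, Rational expectations equilibria, learning, and model specification, *Econometrica* **54** (1986), 1129–1160.
4. S. CHATTERJI, The convergence of least squares learning in stochastic temporary equilibrium models, *Econ. Theory* **20** (2002), 837–847.
5. Y. S. CHOW, Local convergence of martingales and the law of large numbers, *Ann. Math. Statist.* **36** (1965), 552–558.
6. N. CHRISTOPEIT AND M. MASSMANN, Strong consistency of the least squares estimator in regression models with adaptive learning, *Electron. J. Statist.* **13** (2019), 1646–1693.
7. G. W. EVANS AND S. HONKAPOHJA, Convergence of learning algorithms without a projection facility, *J. Math. Econ.* **30** (1998), 59–86.
8. S. J. GROSSMAN AND J. E. STIGLITZ, On the impossibility of informationally efficient markets, *Amer. Econ. Rev.* **70** (1980), 393–408.
9. M. HEINEMANN, "E-stability and Stability of Adaptive Learning in Models with Private Information," Working Paper No. 69, University of Lüneburg, 2007.
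10. T. KAJI, M. KANDORI, AND Y. YAMAMOTO, "Persistent Misperception with Correctly Specified Models, Part I: General Smooth Policy," arXiv:2611.39026, 2026.
11. H. J. KUSHNER AND D. S. CLARK, "Stochastic Approximation Methods for Constrained and Unconstrained Systems," Springer, New York, 1978.
12. T. L. LAI AND C. Z. WEI, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.* **10** (1982), 154–166.
13. Z. LIU, "Control and Identification in Least-Squares Self-Tuning Regulation with Unknown Input Gain," arXiv:2609.11831, 2026.
14. A. MARCET AND T. J. SARGENT, Convergence of least squares learning mechanisms in self-referential linear stochastic models, *J. Econ. Theory* **48** (1989), 337–368.
15. A. MARCET AND T. J. SARGENT, Convergence of least-squares learning in environments with hidden state variables and private information, *J. Polit. Econ.* **97** (1989), 1306–1322.
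16. R. PEMANTLE, Nonconvergence to unstable points in urn models and stochastic approximations, *Ann. Probab.* **18** (1990), 698–712.
17. M. ZENNER, "OLS-Learning in Non-Stationary Models with Forecast Feedback," Discussion Paper B-315, SFB 303, University of Bonn, 1995.
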